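# A short proof of the distribution-dependent bound in robust linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper revisits robust linear programming with a positive uncertainty budget and with coefficients that are independent, bounded, and symmetrically distributed. Kang, Brisimi, and Paschalidis bounded the constraint violation probability of a robust solution through the moment generating functions of the coefficients, and showed that their bound is strictly stronger than the exponential bound of Bertsimas and Sim. We derive their bound from one application of Jensen's inequality. The key observation is that the average of the violating scenarios is itself a violating scenario, and must therefore exceed the budget. No worst-case scenario is computed and no duality is used. The same idea proves that their solution-dependent bound is at least as strong, under their assumption that the solution has no zero components.

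**Keywords** Robust optimization, Linear programming, Uncertainty budget, Constraint violation probability, Jensen's inequality.

## 1 Introduction

A solution of a linear programming (LP) problem can become infeasible when the data move away from their nominal values. Guarding against every possible movement is expensive. One therefore guards against a smaller set of scenarios and asks how much risk remains.

Bertsimas and Sim [BS04] defined this smaller set by an *uncertainty budget*, which caps the total scaled deviation in each row of the constraint matrix. For independent, bounded, symmetric coefficients, they bounded the violation probability in terms of the budget and the number of uncertain coefficients. Kang et al. [KBP15] brought the distributions into the bound. Their main result, [KBP15, Theorem 2], is a *distribution-dependent* bound that improves strictly on the exponential bound of [BS04] for every positive budget. Its companion, [KBP15, Theorem 3], is a *solution-dependent* bound that is at least as strong when the solution has no zero components.

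The proof of the main result in [KBP15] follows [BS04] and has four stages. It solves the worst-case problem by sorting, reduces the violation event to a tail event for a sum with truncated weights, applies Markov's inequality, and removes the weights by comparing power series.

The shortest alternative we know is the splitting argument of Ben-Tal et al. [BTGN09, Chap. 2]. Duality splits the coefficient vector of the random terms into two parts. One part is bounded in the worst case, and the other is rescaled and handled by Markov's inequality. This argument is given there for the distribution-independent bound. It adapts to the bound of [KBP15] if one adds a monotonicity property of moment generating functions to remove the weights. Bertsimas et al. [BdHP21] treat general convex compact uncertainty sets and sub-Gaussian data, working with the support function of the set.

All of these approaches analyze the worst case over the uncertainty set. We test robust feasibility at a single point instead, namely the mean of the data *given that the constraint is violated*. This point violates the constraint, so it exceeds the budget, and Jensen's inequality turns that fact into the bound. The sorting or duality step disappears. Since no weights are introduced, so do the rescaling and the comparison that removes them. We obtain Theorems 2 and 3 of [KBP15] in full, including fractional budgets, nonidentical distributions, and the strict inequality. The moment-dependent bounds of [KBP15] are not revisited.

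The probabilistic tools are classical. Bounding the probability of a convex set by conditioning on it is the device behind Csiszár's upper bound in Sanov's theorem [Csi84]. Conditional tail means also underlie conditional value-at-risk; see Rockafellar and Uryasev [RU00] and, for chance constraints, Nemirovski and Shapiro [NS06]. For the solution-dependent bound we use Cramér's exponential change of measure (see Dembo and Zeitouni [DZ98]), whose mean is a dominating point in the sense of Ney [Ney83]. Our contribution is to use these means in place of the worst-case analysis of the budget set. We are not aware of an earlier proof of these bounds along such lines.

Section 2 sets up the model and proves the two theorems. Section 3 deduces the inventory bounds of [KBP15], and Section 4 concludes.

**Notational Conventions:** Vectors are columns and appear in boldface. A prime on a vector denotes transposition, and $\|\mathbf z\|_1=\sum_j|z_j|$. We write $\mathbf P$ for probability and $\mathbf E$ for expectation. As in [KBP15], "Bound ($k$)" means the right hand side of inequality ($k$).

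## 2 Robust Linear Optimization

### 2.1 A Linear Program with Random Coefficients

Consider the problem

$$
\text{maximize } \mathbf c'\mathbf x\quad\text{subject to}\quad \mathbf A\mathbf x\le\mathbf b,\quad \mathbf l\le\mathbf x\le\mathbf u. \tag{1}
$$

Let $J_i$ index the uncertain entries in row $i$ of $\mathbf A$. For $j\in J_i$ we have $a_{ij}=\overline a_{ij}+\hat a_{ij}\eta_{ij}$, where $\hat a_{ij}>0$ and the $\eta_{ij}$ are independent random variables with values in $[-1,1]$. For $j\notin J_i$ we have $a_{ij}=\overline a_{ij}$.

**Assumption A**
*Each $\eta_{ij}$ has the same distribution as $-\eta_{ij}$.*

The distributions may differ from one another and may have atoms.

### 2.2 The Budgeted Formulation

Given budgets $\Gamma_i\in[0,|J_i|]$, the robust formulation replaces the $i$th constraint of (1) by

$$
\sum_j\overline a_{ij}x_j+\sum_{j\in J_i}\hat a_{ij}x_jz_j\le b_i
\quad\text{for all }\mathbf z\in[-1,1]^{J_i}\text{ with }\|\mathbf z\|_1\le\Gamma_i. \tag{2}
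$$

Fix a row $i$ with $\Gamma_i>0$, and let $\mathbf x^*$ be any deterministic vector satisfying (2), for instance an optimal robust solution. We relabel $J_i$ as $\{1,\dots,n\}$ and write $\Gamma=\Gamma_i$ and $\eta_j=\eta_{ij}$, so that $0<\Gamma\le n$. Define

$$
\kappa_j\triangleq\hat a_{ij}x_j^*,\qquad C\triangleq b_i-\sum_j\overline a_{ij}x_j^*,\qquad \Lambda_j(\theta)\triangleq\log\mathbf E[e^{\theta\eta_j}].
$$

The violation event $\{\sum_j a_{ij}x_j^*>b_i\}$ is then $\{\boldsymbol\kappa'\boldsymbol\eta>C\}$. The contrapositive of (2) reads

$$
\mathbf z\in[-1,1]^n\ \text{ and }\ \boldsymbol\kappa'\mathbf z>C\quad\Longrightarrow\quad\|\mathbf z\|_1>\Gamma. \tag{3}
$$

We need nothing else about the robust formulation.

### 2.3 Bounds on the Violation Probability

Under Assumption A, the exponential bound of [BS04] is

$$
\mathbf P[\boldsymbol\kappa'\boldsymbol\eta>C]\le\exp\Big(-\frac{\Gamma^2}{2n}\Big). \tag{4}
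$$

We quote it only for comparison, as it follows from Theorem 1.

#### 2.3.1 The Distribution-Dependent Bound

**Theorem 1** ([KBP15, Theorem 2]) *Suppose that Assumption A holds, $0<\Gamma\le n$, and $\mathbf x^*$ satisfies (2).*

*(a) We have*

$$
\mathbf P[\boldsymbol\kappa'\boldsymbol\eta>C]\le\exp\Big(-\sup_{\theta\ge0}\Big\{\theta\Gamma-\sum_{j=1}^n\Lambda_j(\theta)\Big\}\Big). \tag{5}
$$

*(b) Bound (5) $<$ Bound (4).*

**Proof:** (a) Let $V=\{\boldsymbol\kappa'\boldsymbol\eta>C\}$. We may assume $\mathbf P[V]>0$. The vector $\boldsymbol\mu=\mathbf E[\boldsymbol\eta\mid V]$ lies in $[-1,1]^n$ and satisfies $\boldsymbol\kappa'\boldsymbol\mu>C$, so $\|\boldsymbol\mu\|_1>\Gamma$ by (3). Fix $\mathbf s\in\{-1,1\}^n$ with $\mathbf s'\boldsymbol\mu=\|\boldsymbol\mu\|_1$. For every $\theta\ge0$,

$$
\mathbf P[V]\,e^{\theta\Gamma}
\le\mathbf P[V]\,e^{\theta\mathbf s'\boldsymbol\mu}
\le\mathbf P[V]\,\mathbf E\big[e^{\theta\mathbf s'\boldsymbol\eta}\mid V\big]
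\le\mathbf E\big[e^{\theta\mathbf s'\boldsymbol\eta}\big]
=e^{\sum_j\Lambda_j(\theta)}. \tag{6}
$$

The second inequality is Jensen's, and the third holds because the exponential is positive. The equality uses independence and symmetry, the signs $s_j$ being deterministic. Dividing by $e^{\theta\Gamma}$ and taking the infimum over $\theta$ gives (5).

(b) We use the same classical estimate as [BS04] and [KBP15]. For $\theta>0$,

$$
\Lambda_j(\theta)=\log\mathbf E[\cosh(\theta\eta_j)]\le\log\cosh\theta=\int_0^\theta\tanh t\,dt<\frac{\theta^2}{2}.
$$

At $\theta=\Gamma/n$, the expression in braces in (5) therefore exceeds $\Gamma^2/(2n)$. □

This completes the proof of the main theorem. Symmetry entered part (a) only in the last equality of (6), which leads to the following variant.

**Corollary 1** *If Assumption A is dropped and the other hypotheses are kept, then (5) holds with $\Lambda_j(\theta)$ replaced by $\max\{\Lambda_j(\theta),\Lambda_j(-\theta)\}$.*

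**Proof:** By independence, the last expectation in (6) equals $\exp\big(\sum_j\Lambda_j(s_j\theta)\big)$. □

#### 2.3.2 The Solution-Dependent Bound

Part (a) of the next theorem is the usual Chernoff bound. Its substance is the comparison in part (b). We prove this as we proved (5), with an exponentially weighted mean in place of the conditional mean. The condition $x_j^*\ne0$ is a standing assumption in [KBP15, Section 2.3].

**Theorem 2** ([KBP15, Theorem 3]) *Suppose that the hypotheses of Theorem 1 hold.*

*(a) We have*

$$
\mathbf P[\boldsymbol\kappa'\boldsymbol\eta>C]\le\exp\Big(-\sup_{\lambda\ge0}\Big\{\lambda C-\sum_{j=1}^n\Lambda_j(\lambda|\kappa_j|)\Big\}\Big). \tag{7}
$$

*(b) If $x_j^*\ne0$ for all $j\in J_i$, then Bound (7) $\le$ Bound (5).*

**Proof:** (a) Let $Y=\boldsymbol\kappa'\boldsymbol\eta-C$ and $f(\lambda)=\mathbf E[e^{\lambda Y}]$. By independence and symmetry, Bound (7) equals $B\triangleq\inf_{\lambda\ge0}f(\lambda)$. Markov's inequality gives $\mathbf P[Y>0]\le B$.

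(b) Since no $\kappa_j$ vanishes, (3) extends to the boundary:

$$
\mathbf z\in[-1,1]^n\ \text{ and }\ \boldsymbol\kappa'\mathbf z\ge C\quad\Longrightarrow\quad\|\mathbf z\|_1\ge\Gamma. \tag{8}
$$

Indeed, if $\|\mathbf z\|_1<\Gamma\le n$, then $|z_j|<1$ for some $j$, and adding a small positive multiple of $\kappa_j$ to $z_j$ produces a point contradicting (3). Taking $\mathbf z=\mathbf 0$ in (8) shows that $C>0$.

If $Y\le0$ almost surely, then $f(\lambda)$ decreases to $\mathbf P[Y=0]$, so $B=\mathbf P[Y=0]$. The proof of Theorem 1(a), with $V=\{Y=0\}$ and (8) in place of (3), gives the claim.

Otherwise $f(\lambda)\to\infty$ as $\lambda\to\infty$. The function $f$ is smooth because $Y$ is bounded, and its derivative at zero is $-C<0$. Hence $B=f(\lambda)$ for some $\lambda>0$ at which $\mathbf E[Ye^{\lambda Y}]=0$. Let $\widetilde{\mathbf E}$ denote expectation under the probability measure with density $e^{\lambda Y}/B$ relative to $\mathbf P$, and put $\boldsymbol\mu=\widetilde{\mathbf E}[\boldsymbol\eta]\in[-1,1]^n$. Since $\widetilde{\mathbf E}[Y]=0$, we have $\boldsymbol\kappa'\boldsymbol\mu=C$. By (8), there is a sign vector $\mathbf s$ with $\mathbf s'\boldsymbol\mu\ge\Gamma$. For every $\theta\ge0$,

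$$
Be^{\theta\Gamma}
\le B\exp\big(\widetilde{\mathbf E}[\theta\mathbf s'\boldsymbol\eta-\lambda Y]\big)
\le B\,\widetilde{\mathbf E}\big[e^{\theta\mathbf s'\boldsymbol\eta-\lambda Y}\big]
=\mathbf E\big[e^{\theta\mathbf s'\boldsymbol\eta}\big]
=e^{\sum_j\Lambda_j(\theta)},
$$

where the second inequality is again Jensen's. Thus $B\le$ Bound (5). □

The condition in part (b) cannot simply be deleted. Take $n=\Gamma=2$, $\boldsymbol\kappa=(1,0)$, and $C=1$, with each $\eta_j$ uniform on $\{-1,1\}$. Then Bound (7) is $1/2$, whereas Bound (5) is $1/4$. Theorem 1 needs no such condition.

## 3 An Application to Inventory Control

In the inventory model of [KBP15], the demands are $w_j=\overline w_j+\hat w_j\eta_j$ for $j=1,\dots,N$. Here $\hat w_j>0$, and the $\eta_j$ are independent with values in $[-1,1]$ and logarithmic moment generating functions $\Lambda_j$. For an initial stock $x_1$ and orders $u_j^*$ fixed in advance, put

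$$
C_k\triangleq x_1+\sum_{j=1}^k(u_j^*-\overline w_j).
$$

A shortage occurs in period $k$ when $\sum_{j\le k}\hat w_j\eta_j>C_k$. Denote its probability by $p_k$. The orders are *robustly feasible* for a budget $\Gamma$ if $\sum_{j\le k}\hat w_jz_j\le C_k$ for every $k$ and every $\mathbf z\in[-1,1]^N$ with $\|\mathbf z\|_1\le\Gamma$.

**Proposition 1** (cf. [KBP15, Proposition 2]) *Suppose that the $\eta_j$ are symmetric and the orders are robustly feasible for a budget $\Gamma>0$. For every period $k$ with $\Gamma<k\le N$,*

$$
p_k\le\inf_{\lambda\ge0}e^{-\lambda C_k+\sum_{j\le k}\Lambda_j(\lambda\hat w_j)}
\le\inf_{\theta\ge0}e^{-\theta\Gamma+\sum_{j\le k}\Lambda_j(\theta)}
<e^{-\Gamma^2/(2k)}.
$$

**Proof:** Setting $z_j=0$ for $j>k$ shows that (3) holds with $n=k$, $\kappa_j=\hat w_j>0$, and $C=C_k$. The proofs of Theorems 1 and 2 use feasibility only through (3), so both apply. □

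## 4 Conclusion

For independent, bounded, symmetric coefficients and a positive budget, the distribution-dependent bound of [KBP15] rests on two facts. The mean violating scenario exceeds the budget, and by Jensen's inequality an event that shifts the mean this far must be rare. Replacing the conditional mean by an exponentially weighted one gives the comparison with the solution-dependent bound, for solutions with no zero components. Neither proof requires knowing the worst case over the uncertainty set.
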